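\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{A Short Proof of the Exactness of Nonconvex Relaxation for Phaseless Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Phaseless Compressed Sensing (PCS) asks for a sparsest solution of $|\Phi\bx|=\bb$. According to a theorem of You, Huang and Wang, in the real case every $\ell_p$-minimal solution is sparsest once $p$ is below an explicit constant. We prove this from one perturbation inequality and one count, with no bounding box, auxiliary variables or extreme-point theory. The constant printed in their theorem turns out to need a correction, as we show by a $4\times5$ counterexample. We prove the printed statement for exactly those optimal solutions for which it is true, and for all optimal solutions after one radius is corrected. Our own constant is at least as large as the corrected one.
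\vspace{3mm}

\noindent{\bf Key words:} Phaseless compressed sensing, $\ell_p$-minimization, sparsest solution, basic solution.
\end{abstract}

\section{Introduction}

Finding a sparsest solution of a linear system is NP-hard \cite{N95}. A common substitute for the number $\|\bx\|_0$ of nonzero entries is $\|\bx\|_p^p=\sum_i|x_i|^p$ with $0<p<1$. The exactness of this substitution for small $p$ was studied by Fung and Mangasarian \cite{FM11} for bounded systems, by Peng, Yue and Li \cite{PYL15} for linear equations, and by Yang, Chen and Xiang \cite{YCX} for polyhedral noise constraints. Nakhleh and Nowak \cite{NN25} obtained an analogue for ReLU networks.

In Phaseless Compressed Sensing (PCS), only the moduli of the measurements are known \cite{VX16,WX14}. Given $\Phi\in\R^{m\times n}$ of full row rank and $\bb\in\R^m$ with nonnegative entries, the real problem and its relaxation are
\begin{align*}
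(P_0)\qquad&\min\|\bx\|_0\quad\text{s.t.}\;\;|\Phi\bx|=\bb,\\
(P_p)\qquad&\min\|\bx\|_p^p\quad\text{s.t.}\;\;|\Phi\bx|=\bb.
\end{align*}
The main theorem of You, Huang and Wang \cite[Theorem 4.4]{YHW17} gives a constant $p^*\in(0,1]$, expressed through $\Phi$, $\bb$ and the optimal value $s\ge1$ of $(P_0)$, and asserts that all optimal solutions of $(P_p)$ solve $(P_0)$ when $0<p<p^*$. The proof encloses both solution sets in a box, lifts both problems to $\R^{2n}$, forms the convex hull of a union of polytopes, and studies extreme points. The simplest related proof that we know, in \cite{YCX}, avoids the lifting. It cuts the feasible set into $2^n$ orthants and works with the extreme points of the pieces.

We show that none of this geometry is needed. It is enough to know that an optimal solution uses linearly independent columns of $\Phi$. The whole proof consists of Lemma~\ref{basic} and the chain of inequalities \eqref{count}, and it gives the equivalence with an explicit constant and no extra assumption (Theorem~\ref{main}). Both ingredients have precedents. Independence of the columns is known for linear constraints \cite{RK99,GJY11}. It also appears in \cite[Theorem 2.1]{YCX}, with one argument for $p=0$ and a second-derivative argument for $p>0$; we prove both cases by a single inequality. The count, and with it the logarithmic form of the constant, comes from \cite{PYL15}. The simplification lies in joining these two steps directly.

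One point must be made plain: \emph{with the constant printed in \cite{YHW17}, the theorem is false} (Example~\ref{counter}). The box used there, taken from \cite[Remark 1]{PYL15}, need not contain the optimal solutions of $(P_p)$. As we recall, a flaw in the argument of \cite{PYL15} is also noted in \cite{NN25}, so we claim no priority for noticing it; we know of no earlier counterexample to the theorem of \cite{YHW17}. Theorem~\ref{printed} keeps the printed constant and proves the conclusion for every optimal solution for which it holds. Corollary~\ref{repair} restores the full statement by correcting the radius of the box.

Section 2 contains the definitions, and Section 3 describes the optimal solutions. The equivalence is proved in Section 4. Section 5 has a sharpness example and the counterexample, and Section 6 concludes.

A word on notation. Absolute values and inequalities of vectors are taken entrywise. We write $[n]=\{1,\dots,n\}$ and $B_\infty(r)=\{\bx\mid\|\bx\|_\infty\le r\}$. For $I\subseteq[n]$, $\Phi_I$ and $\bx_I$ consist of the columns and entries indexed by $I$. For $\epsilon\in\{-1,1\}^m$, the vector $\bb_\epsilon$ has entries $\epsilon_jb_j$. We set $0^0=0$, so that $\|\bx\|_p^p=\sum_i|x_i|^p$ equals $\|\bx\|_0$ at $p=0$. All references to \cite{PYL15,YCX,YHW17} are to the arXiv versions.

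\section{Preliminaries}

The feasible set is nonempty and closed. Problem $(P_0)$ has an optimal solution because its objective takes finitely many values. So does $(P_p)$ for $p>0$, because its objective is continuous and coercive. As in \cite{YHW17}, we assume $s\ge1$, that is, $\bb\ne\mathbf0$.

\begin{Definition}
A feasible vector $\bx$ with support $I$ is a \emph{basic solution} if the columns of $\Phi_I$ are linearly independent. The set of basic solutions is denoted by $\mathbb{B}$.
\end{Definition}

A basic solution with support $I$ satisfies $\Phi_I\bx_I=\bb_\epsilon$ for some $\epsilon$, and so
\begin{equation}\label{formula}
\bx_I=(\Phi_I^\top\Phi_I)^{-1}\Phi_I^\top\bb_\epsilon .
\end{equation}
Thus $\mathbb{B}$ is finite and can be listed from $\Phi$ and $\bb$.

All our thresholds are values of the nonincreasing function $\pi:(0,\infty)\to(0,1]$,
\[
\pi(\kappa):=\begin{cases}1,&\kappa\le\frac{s+1}{s},\\[1mm]
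\dfrac{\ln(s+1)-\ln s}{\ln\kappa},&\kappa>\frac{s+1}{s}.\end{cases}
\]
In both cases,
\begin{equation}\label{pi}
s\kappa^p<s+1\qquad\text{for }0<p<\pi(\kappa).
\end{equation}

The next definition recalls the constant of \cite{YHW17}. It plays no part in Theorem~\ref{main}.

\begin{Definition}\label{theirs}
Let $r_0:=\max\{c_0,c_1\}$, where
\[
c_0:=\max_{\epsilon,I}\|(\Phi_I^\top\Phi_I)^{-1}\Phi_I^\top\bb_\epsilon\|_\infty,\qquad
c_1:=n\max_\epsilon\|\Phi^\top(\Phi\Phi^\top)^{-1}\bb_\epsilon\|_\infty,
\]
and $I$ runs over the index sets of $s$ linearly independent columns. For $r\ge c_0$, let $r_m(r)$ be the least nonzero coordinate $y_i$ occurring among the finitely many vertices $(\bx,\by)$ of the polytopes
\[
\mathbb{T}_\epsilon(r):=\{(\bx,\by)\in\R^{2n}\mid\Phi\bx=\bb_\epsilon,\ |\bx|\le\by\le r\mathbf1\},\qquad\epsilon\in\{-1,1\}^m .
\]
The constant printed in \cite[Theorem 4.4]{YHW17} is $p^*:=\pi\big(r_0/r_m(r_0)\big)$.
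\end{Definition}

\section{Optimal Solutions of Problems $(P_0)$ and $(P_p)$}

\begin{Lemma}\label{basic}
For $0\le p<1$, every optimal solution of $(P_p)$ is basic.
\end{Lemma}

\begin{proof}
Let $\bx$ be feasible but not basic, with support $I$. Choose $\bh\ne\mathbf0$ supported in $I$ with $\Phi\bh=\mathbf0$. Write $h_i=t_ix_i$ for $i\in I$, and scale $\bh$ so that $\max_{i\in I}|t_i|=1$. For $|t|\le1$, Bernoulli's inequality $(1\pm t)^p\le1\pm pt$ gives $(1+t)^p+(1-t)^p\le2$. At $|t|=1$ the left side is $2^p<2$. Hence
\[
\|\bx+\bh\|_p^p+\|\bx-\bh\|_p^p=\sum_{i\in I}|x_i|^p\big[(1+t_i)^p+(1-t_i)^p\big]<2\|\bx\|_p^p .
\]
Both $\bx+\bh$ and $\bx-\bh$ are feasible, so $\bx$ is not optimal.
\end{proof}

In particular, $\mathbb{B}$ contains all optimal solutions of $(P_0)$. Since $\mathbb{B}$ is finite, the numbers
\begin{equation}\label{ab}
\begin{aligned}
\alpha&:=\min\{|x_i|\mid\bx\in\mathbb{B},\ x_i\ne0\},\\
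\beta&:=\min\{\|\bx\|_\infty\mid\bx\in\mathbb{B},\ \|\bx\|_0=s\}
\end{aligned}
\end{equation}
exist and are positive.

The second lemma serves only to translate our result into the constants of Definition~\ref{theirs}.

\begin{Lemma}\label{translate}
(i) Every optimal solution of $(P_0)$ lies in $B_\infty(c_0)$; in particular, $\beta\le c_0$.

(ii) If $r\ge c_0$ and $\bx\in\mathbb{B}\cap B_\infty(r)$, then $|x_i|\ge r_m(r)$ whenever $x_i\ne0$.
\end{Lemma}

\begin{proof}
Part (i) follows from Lemma~\ref{basic} with $p=0$ and \eqref{formula}.

For (ii), let $\Phi\bx=\bb_\epsilon$. It suffices to show that $(\bx,|\bx|)$ is a vertex of $\mathbb{T}_\epsilon(r)$. Suppose that both points $(\bx,|\bx|)\pm(\bh,\bg)$ lie in $\mathbb{T}_\epsilon(r)$. Then $\Phi\bh=\mathbf0$. If $x_i=0$, then $|h_i|\le g_i$ and $|h_i|\le-g_i$, so $h_i=0$. As $\bx$ is basic, this forces $\bh=\mathbf0$. Now $|\bx|\le|\bx|\pm\bg$ gives $\bg=\mathbf0$.
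\end{proof}

\section{Equivalence of Problem $(P_0)$ and Problem $(P_p)$}

Fix an optimal solution $\bz$ of $(P_0)$ with $\|\bz\|_\infty=\beta$. Let $r\ge\beta$, $\rho>0$ and $0<p<\pi(r/\rho)$. If $\bx$ is an optimal solution of $(P_p)$ whose nonzero entries all have modulus at least $\rho$, then by \eqref{pi},
\begin{equation}\label{count}
\rho^p\|\bx\|_0\le\|\bx\|_p^p\le\|\bz\|_p^p\le s\,r^p<(s+1)\rho^p .
\end{equation}
Hence $\|\bx\|_0\le s$, and $\bx$ solves $(P_0)$. By Lemma~\ref{basic}, we may take $\rho=\alpha$ and $r=\beta$ for every optimal solution. This proves the main result.

\begin{Theorem}\label{main}
Let $\alpha$ and $\beta$ be given by \eqref{ab}. For $0<p<\pi(\beta/\alpha)$, every optimal solution of $(P_p)$ is an optimal solution of $(P_0)$.
\end{Theorem}

The same count handles the printed constant $p^*$, which is the case $r=r_0$ of the next theorem.

\begin{Theorem}\label{printed}
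Let $r\ge c_0$ and $0<p<\pi\big(r/r_m(r)\big)$. An optimal solution of $(P_p)$ solves $(P_0)$ if and only if it lies in $B_\infty(r)$.
\end{Theorem}

\begin{proof}
If the solution lies in $B_\infty(r)$, then Lemmas~\ref{basic} and~\ref{translate} allow us to apply \eqref{count} with $\rho=r_m(r)$. The converse is Lemma~\ref{translate}(i).
\end{proof}

In \cite{YHW17}, the purpose of $c_1$ is to bound the optimal solutions of $(P_p)$. By Lemma~\ref{basic}, a number that does bound them for all $p\in(0,1)$ is
\[
\gamma:=\max_{\bx\in\mathbb{B}}\|\bx\|_\infty .
\]

\begin{Corollary}\label{repair}
Let $r\ge\max\{c_0,\gamma\}$. For $0<p<\pi\big(r/r_m(r)\big)$, every optimal solution of $(P_p)$ solves $(P_0)$. In particular, \cite[Theorem 4.4]{YHW17} holds word for word once $c_1$ is replaced by $\gamma$. Moreover, $\pi\big(r/r_m(r)\big)\le\pi(\beta/\alpha)$.
\end{Corollary}

\begin{proof}
Since $\mathbb{B}\subseteq B_\infty(r)$, Lemma~\ref{translate} gives $r_m(r)\le\alpha$ and $\beta\le r$. As $\pi$ is nonincreasing, the last assertion follows, and Theorem~\ref{main} gives the rest.
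\end{proof}

\begin{Remark}\label{gap}
Lemma 3.2 of \cite{YHW17} places all optimal solutions of $(P_p)$ in $B_\infty(c_1)$. For data on which this is so, Theorem~\ref{printed} gives the printed theorem unchanged. That lemma rests on comparing a minimizer $\bx$ with $\bu=\Phi^\top(\Phi\Phi^\top)^{-1}\bb_\epsilon$. The comparison gives $\|\bx\|_\infty\le n^{1/p}\|\bu\|_\infty$, whereas the lemma has the factor $n$ in place of $n^{1/p}$.
\end{Remark}

\section{Examples}

The first example shows that no function of $s$ and $\beta/\alpha$ gives a better threshold in $(0,1]$ than that of Theorem~\ref{main}. The second shows that the correction in Corollary~\ref{repair} cannot be omitted.

\begin{Example}\label{sharp}
Let $s\ge1$, $\kappa>(s+1)/s$ and $n=2s+1$, and impose the $m=2s$ constraints
\[
|x_1/\kappa+x_n|=1,\qquad|x_i-x_{i+1}|=0\quad(i\in[2s],\ i\ne s).
\]
\end{Example}

First, we list the basic solutions. A feasible vector has $s$ entries equal to some $u$, followed by $s+1$ entries equal to some $v$, where $|u/\kappa+v|=1$. The kernel of $\Phi$ is spanned by $(\kappa\mathbf1,-\mathbf1)$, which has no zero entry. So $\Phi$ has full row rank, and the basic solutions are $\pm(\kappa\mathbf1,\mathbf0)$ and $\pm(\mathbf0,\mathbf1)$. The sparsity level is $s$, and $\beta/\alpha=\kappa$.

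Second, we solve $(P_p)$. By Lemma~\ref{basic}, its optimal value is $\min\{s\kappa^p,s+1\}$. For $\pi(\kappa)\le p<1$, the vector $(\mathbf0,\mathbf1)$ is therefore optimal, although it has $s+1$ nonzero entries.

\begin{Remark}
For the constraint $|5x_1+x_2|=2$ of \cite[Example 5.2]{YHW17}, the basic solutions are $(\pm0.4,0)$ and $(0,\pm2)$, so $\alpha=\beta=0.4$. Theorem~\ref{main} then covers all $p\in(0,1)$, while the constant computed there is $\ln2/\ln5$.
\end{Remark}

\begin{Example}\label{counter}
For $N\ge100$, let
\[
\Phi=\begin{pmatrix}1&0&0&\frac1{20}&0\\-N&N&0&-1&0\\N&0&-N&-1&0\\0&0&0&-1&1\end{pmatrix},\qquad
\bb=\begin{pmatrix}1\\0\\0\\0\end{pmatrix}.
\]
We claim that $p^*>1/12$, but that for $N=2\cdot10^{13}$ and $p=1/12$ no optimal solution of $(P_p)$ solves $(P_0)$.
\end{Example}

First, we solve $(P_0)$. Columns $1,2,3,5$ form an invertible triangular matrix, so $\Phi$ has full row rank. The feasible vectors are $\pm\bx(t)$ with $t\in\R$, where
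\[
\bx(t)=\Big(1-\frac t{20},\ \ 1-\frac t{20}+\frac tN,\ \ 1-\frac t{20}-\frac tN,\ \ t,\ \ t\Big)^\top .
\]
For $t\ne0$ the first three entries are distinct and the last two are nonzero, so $\|\bx(t)\|_0\ge4$. Hence $s=3$, and the only optimal solutions of $(P_0)$ are $\pm\bx(0)=\pm(1,1,1,0,0)^\top$.

Second, we estimate the constants of Definition~\ref{theirs}. Note that $\bb_\epsilon=\pm\bb$ for every $\epsilon$.
\begin{itemize}
\item[(i)] \emph{We have $c_0\le2$.} Let $\bw$ be one of the vectors $(\Phi_I^\top\Phi_I)^{-1}\Phi_I^\top\bb_\epsilon$ defining $c_0$, extended by two zeros outside $I$. Then $\bv=\Phi\bw$ is an orthogonal projection of $\bb_\epsilon$, so $|v_j|\le1$ for all $j$. If $w_4\ne0$, at least one of the following holds:
\[
w_5=0,\qquad w_1=w_2=0,\qquad w_1=w_3=0,\qquad w_2=w_3=0 .
\]
In these cases $-w_4$ equals $v_4$, $v_2$, $v_3$ and $(v_2+v_3)/2$, respectively. So $|w_4|\le1$ always. The four rows of $\Phi\bw=\bv$ now give $|w_1|\le1.05$, then $|w_2|,|w_3|\le1.05+2/N$, and $|w_5|\le2$.

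\item[(ii)] \emph{We have $4\le r_0\le10$.} The vector $\bu=\Phi^\top(\Phi\Phi^\top)^{-1}\bb$ is the solution of $\Phi\bu=\bb$ of least Euclidean norm, so $\|\bu\|_\infty\le\|\bx(0)\|_2<2$. The equation $u_1+u_4/20=1$ gives $\|\bu\|_\infty\ge20/21$. Thus $c_1=5\|\bu\|_\infty\in[4,10]$, and $r_0=c_1$ by (i).

\item[(iii)] \emph{We have $r_m(r_0)\ge0.4$.} By symmetry it suffices to consider a vertex $(\bx(t),\by)$ of $\mathbb{T}_\epsilon(r_0)$ with $\epsilon_1=1$. Since $|t|\le r_0\le10$, the first three entries of $\bx(t)$ lie in $[0.4,1.6]$. Each $y_i$ equals $|x_i(t)|$ or $r_0$, for otherwise $y_i$ alone could be moved in both directions.

Suppose that $0<|t|<r_0$. Then $0<|x_i(t)|<r_0$ for all $i$. For $t'$ near $t$, put $y_i(t')=r_0$ if $y_i=r_0$, and $y_i(t')=|x_i(t')|$ otherwise. No entry changes sign, so $(\bx(t'),\by(t'))$ traces a segment in $\mathbb{T}_\epsilon(r_0)$ with the vertex in its interior, which is impossible. Hence $|t|\in\{0,r_0\}$, and every nonzero $y_i$ is at least $0.4$.
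\end{itemize}
It follows that $r_0/r_m(r_0)\le25$. Since $(4/3)^{12}>3^3>25$, we obtain
\[
p^*\ge\pi(25)=\frac{\ln(4/3)}{\ln25}>\frac1{12}.
\]

Third, we take $N=2\cdot10^{13}$ and $p=1/12$. The feasible vector
\[
\bx(20)=(0,\ 10^{-12},\ -10^{-12},\ 20,\ 20)^\top
\]
satisfies
\[
\|\bx(20)\|_p^p=\frac2{10}+2\cdot20^{1/12}<\frac15+\frac83<3=\|\bx(0)\|_p^p .
\]
So neither $\bx(0)$ nor $-\bx(0)$ is optimal for $(P_p)$. As $(P_p)$ has an optimal solution, the printed theorem fails.

\begin{Remark}
(i) By Theorem~\ref{printed}, the optimal solutions in this example lie outside $B_\infty(r_0)$, so the lemma discussed in Remark~\ref{gap} fails as well.

(ii) The third step works for any $p\in(0,1/12]$ with $N=20\cdot10^{1/p}$, and the bounds of the second step do not depend on $N$. Thus no positive threshold can depend only on $m$, $n$, $s$ and an upper bound for $r_0/r_m(r_0)$.
\end{Remark}

\section{Conclusions}

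For real PCS, the exactness of $\ell_p$-minimization for small $p$ follows from two facts. Optimal solutions belong to the finite set of basic solutions, and for $p<\pi(\beta/\alpha)$ a basic solution with more than $s$ nonzero entries costs more than a suitable sparsest one. This threshold is the best possible in terms of $s$ and $\beta/\alpha$. The same argument proves the theorem of \cite{YHW17} with its original formula whenever the box contains the optimal solutions, which is always the case after $c_1$ is replaced by $\gamma$.

\end{document}
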